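# Predefined-time neurodynamic approach without monotonicity: sharp exponents for inverse quasi-variational inequality problems with an error bound and a convex solution set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inverse quasi-variational inequality (IQVI) problems in $\mathbb R^k$, $k\ge2$, whose projection residual $\Pi$ is $L$-Lipschitz and whose solution set is nonempty and convex, for instance a single point. The only further assumption is the error bound $\|\Pi\|\ge c\min\{d^q,d^p\}$, where $d$ is the distance to the solution set, $0<p\le1\le q$ and $0<2c\le L$. No monotonicity is required, and $\|\Pi\|$ may have plateaus and spurious local minima. For $0<\beta_1<1<\beta_2$, we prove that one neurodynamic model with speed $O(\|\Pi\|^{\beta_1}+\|\Pi\|^{\beta_2})$ can solve all these problems in predefined time (PdT) if and only if
$$q(k-1+\beta_1)<k<p(k-1+\beta_2).$$
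The model that achieves this is explicit, continuous and periodic in time. It has no auxiliary state, measures only $\|\Pi\|$, and has an explicit error bound under bounded nonvanishing disturbances. Its gain is exponential in $k$, which is unavoidable for ill-conditioned classes. The necessity holds for all deterministic causal solvers, whatever their memory. No continuous autonomous model without auxiliary states can solve the class.

**Keywords:** predefined-time stability; neurodynamic approach; time-varying coefficients; inverse quasi-variational inequality; error bound; nonmonotone operator

**Mathematics Subject Classification:** 49J40, 90C33, 93D40

## 1. Introduction

Throughout, $k\ge2$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm of $\mathbb R^k$. Let $\Gamma:\mathbb R^k\to\mathbb R^k$, and let $\Phi:\mathbb R^k\to2^{\mathbb R^k}$ have nonempty closed convex values. The inverse quasi-variational inequality (IQVI) problem asks for $w^*$ with
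$$\Gamma(w^*)\in\Phi(w^*),\qquad\langle w^*,v-\Gamma(w^*)\rangle\ge0\quad\forall v\in\Phi(w^*).\tag{1.1}$$
For constant $\Phi$, this is the inverse variational inequality. It describes the regulation of a system whose response $\Gamma(w)$ can be observed only by applying the control $w$ [1]. For any $\eta>0$, the solutions of (1.1) are the zeros of the residual
$$\Pi(w)=\Gamma(w)-\mathcal P_{\Phi(w)}\big(\Gamma(w)-\eta w\big),\tag{1.2}$$
where $\mathcal P$ is the metric projection [2].

The flow $\dot w=-\sigma\Pi(w)$ was studied by Zou et al. [3] for constant $\Phi$ and by Dey and Reich [2] for moving sets. Tran and Le [4] gave finite-time and fixed-time versions. Xie, Khan, Ahmad and Cai [5] introduced time-varying coefficients and obtained predefined-time (PdT) convergence for
$$\dot w=-\frac{\mathcal G_p}{\mathcal T_p}\Big(\phi_1(t)\|\Pi(w)\|^{\beta_1}+\phi_2(t)\|\Pi(w)\|^{\beta_2}\Big)\frac{\Pi(w)}{\|\Pi(w)\|},\qquad0<\beta_1<1<\beta_2.\tag{1.3}$$

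The analysis of (1.3) assumes a strongly monotone $\Gamma$ and uses two consequences of its hypotheses:
$$\|\Pi(w)\|\ge c\|w-w^*\|,\qquad\langle\Pi(w),w-w^*\rangle\ge c\|w-w^*\|^2.\tag{1.4}$$
The first is an error bound. The second says that $-\Pi(w)$ points toward the solution. Positive scalar coefficients cannot replace the second inequality, since they do not change the orbits.

Recent work on nonmonotone problems still relies on a known descent direction. Tran [6] assumes strong monotonicity at the solution. For equations, Arefizadeh, Garg and Nedić [7] combine an error bound with access to the Jacobian and a nondegeneracy condition that excludes spurious stationary points. This leaves a basic question. Can time-varying coefficients give PdT convergence from an error bound, with no descent direction, and if so, for which exponents?

Several other lines of work are close to this question.

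- Coron [8] showed that continuous periodic state feedback can stabilize a known system in finite time where autonomous feedback cannot.
- Extremum seeking uses only cost measurements. It gives approximate convergence in the presence of certain local extrema [9, 10]. Under gradient or convexity conditions, it gives exact asymptotic convergence with fields that vanish at the optimum [11], approximate fixed-time convergence [12], and exact prescribed-time convergence with coefficients that are singular at the terminal time [13].
- Discrete global search with memory is known to converge under two-sided growth conditions [14, 15].

We use the general ideas of periodic probing and of searching scale by scale from this literature. To our knowledge, none of these works gives exact PdT stability with a continuous right-hand side in the presence of arbitrary local minima, or a criterion for when this is possible.

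### Main contributions

Consider all IQVI problems with an $L$-Lipschitz residual, a nonempty convex solution set $Z$, and
$$\|\Pi(w)\|\ge c\min\{\operatorname{dist}(w,Z)^q,\operatorname{dist}(w,Z)^p\}\qquad\forall w\in\mathbb R^k,\tag{1.5}$$
where $0<p\le1\le q$ and $0<2c\le L$ are fixed.

1. For $0<\beta_1<1<\beta_2$, a model with speed $O(\|\Pi\|^{\beta_1}+\|\Pi\|^{\beta_2})$ that is PdT stable on this whole class exists if and only if
$$q(k-1+\beta_1)<k<p(k-1+\beta_2)\tag{1.6}$$
(Theorem 6.2). For $p=q=1$, this is exactly the condition $\beta_1<1<\beta_2$ in (1.3). Hence the second inequality in (1.4) can be dropped without changing the exponents, at the price of a larger gain.
2. If no speed bound is prescribed, a continuous PdT stable model for the class exists if and only if $q<k/(k-1)$.
3. Sufficiency is obtained with one measured scalar and no memory other than the clock. Necessity holds for deterministic solvers with unlimited memory that observe all data near their past trajectory.
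4. Time dependence is essential: no continuous autonomous model without auxiliary states works (Proposition 6.1).
5. Under bounded nonvanishing disturbances, a case left open for (1.3) in [5, Remark 5.1], the new model enters an explicit neighborhood of $Z$ within the predefined time (Theorem 5.1).
6. For $p=q=1$ and $L\ge48c$, the least possible gain has order $L^{k-1}/c^k$, up to factors depending only on $k,\beta_1,\beta_2$. The results therefore concern solvability, and they do not give an efficient method in high dimension.

Section 2 fixes the definitions. Section 3 treats one scale, and Section 4 constructs the model and proves PdT stability. Section 5 treats disturbances. Section 6 proves the converse results. Section 7 gives applications, and Section 8 concludes.

## 2. Preliminaries

For a given problem, write
$$J(w)=\|\Pi(w)\|,\qquad Z=\Pi^{-1}(0),\qquad d(w)=\operatorname{dist}(w,Z).$$
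We denote the closed ball by $B(z,r)$ and the first coordinate vector by $e_1$. Unless stated otherwise, $0<\beta_1<1<\beta_2$, and
$$\psi(y)=y^{\beta_1}+y^{\beta_2}.$$

### 2.1. The class of problems

**Definition 2.1.** Let $L>0$, and let $\alpha:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and unbounded, with $\alpha(r)\le Lr$. The class $\mathcal C(L,\alpha)$ consists of the IQVI problems for which:

(a) $\Pi$ is $L$-Lipschitz;

(b) $Z$ is nonempty and convex;

(c) $J(w)\ge\alpha(d(w))$ for all $w$.

For such a problem, $d$ is convex and $J\le Ld$. Condition (1.5) corresponds to
$$\alpha_{p,q}(r)=c\min\{r^q,r^p\},\qquad0<p\le1\le q,\tag{2.1}$$
which satisfies $\alpha_{p,q}(r)\le cr$. Every problem with a Lipschitz residual that satisfies the first inequality of (1.4) lies in such a class with $p=q=1$.

**Remark 2.1.** Every map $\Pi:\mathbb R^k\to\mathbb R^k$ is the residual of an IQVI problem: take $\Gamma(w)=w$ and $\Phi(w)=\{w-\Pi(w)\}$. For these problems, observing $\Gamma$ and $\Phi$ on a set is equivalent to observing $\Pi$ there. We therefore describe examples by their residuals.

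### 2.2. Models and stability

**Definition 2.2.** A *model* is a system
$$\dot w=F(t,w,\Pi(w)),\qquad t\ge0,\tag{2.2}$$
where $F$ is continuous, does not depend on the problem, and gives forward unique solutions for every Lipschitz $\Pi$.

The model is *PdT stable on a class, with time $\mathcal T_p$*, if there is a function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(r)\to\gamma(0)=0$ as $r\to0$ such that, for every problem in the class, every $t_0\ge0$ and every $w(t_0)$:

(a) the solution exists and satisfies $\|w(t)-w(t_0)\|\le\gamma(d(w(t_0)))$ for all $t\ge t_0$;

(b) for $t\ge t_0+\mathcal T_p$, the solution is constant and belongs to $Z$.

It has *gain* $\mathcal G_p$ if
$$\|F(t,w,v)\|\le\frac{\mathcal G_p}{\mathcal T_p}\psi(\|v\|)\qquad\text{for all }t,w,v.\tag{2.3}$$

Property (a) makes every point of $Z$ a uniformly Lyapunov stable equilibrium. Model (1.3) obeys a bound of the form (2.3) when its coefficients are bounded.

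For the converse results, we allow a much larger family of methods.

**Definition 2.3.** A *causal solver* assigns to every $L$-Lipschitz $\Pi$ a locally absolutely continuous path $w^\Pi:[0,t^\Pi)\to\mathbb R^k$, with $w^\Pi(0)=0$ and $0<t^\Pi\le\infty$, subject to the following rule. If $t<t^\Pi$ and $\Pi'=\Pi$ on a neighborhood of $w^\Pi([0,t])$, then $t<t^{\Pi'}$ and $w^{\Pi'}=w^\Pi$ on $[0,t]$.

By forward uniqueness, every model defines a causal solver. The definition also permits auxiliary states, switching, and unlimited computation with past observations. Table 1 compares the hypotheses of related results.

**Table 1.** Comparison with earlier dynamical approaches.

| Reference | Main structural hypothesis | Measured quantity | Convergence |
|---|---|---|---|
| [2] | strong monotonicity | $\Pi$ | exponential |
| [4] | strong monotonicity | $\Pi$ | finite and fixed time |
| [5] | strong monotonicity | $\Pi$ | finite time and PdT |
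| [6] | strong monotonicity at the solution | $\Pi$ | fixed time and PdT |
| [7, Theorem 3] | error bound, $C^1$ map, nondegenerate Jacobian | map and Jacobian | fixed time |
| This paper | error bound, convex solution set | norm of $\Pi$ | PdT, with sharp exponents |

## 3. Finite-time contraction at one scale

A discontinuous controller could follow a dense curve and stop when the residual becomes small. A continuous flow cannot make such a clean decision. Some trajectories are only slowed down, and they are then displaced by an amount that the model cannot remember. We design the motion so that such displacements never move a distant state away from $Z$, and then show that they cannot make the search miss $Z$.

Fix a problem in $\mathcal C(L,\alpha)$ and a scale $R>0$. Put
$$\theta=\frac{\alpha(R/4)}9\le\frac{LR}{36},\qquad\chi(s)=\min\{1,\max\{0,s-1\}\}.$$
Define
$$C=\{w:J(w)<3\theta\},\qquad U=\{w:d(w)<R/4\}.$$
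The set $C$ is open and $U$ is convex. The error bound gives
$$C\subset\{w:J(w)<9\theta\}\subset U.\tag{3.1}$$

A *probe* in the unit direction $u$ is the evolution
$$\dot w=\Big[a(t)\,\chi\Big(\frac{J(w)+e(t)}{\theta}\Big)-b(t)\,\chi\Big(\frac{J(w)+e(t)}{4\theta}\Big)\Big]u\tag{3.2}$$
over a compact time interval. Here $a,b\ge0$ are continuous, $a$ is supported in the first half of the interval, $b$ is supported in the second half, and $\int a=\int b=2R$. The function $e$ is any measurable measurement error with $|e|\le\theta$.

**Lemma 3.1.** *A probe that starts at $x$ ends at $x'=x+su$ with $s\ge0$. Moreover:*

1. *If the segment $[x,x+2Ru]$ meets $C$, then $x'\in U$.*
2. *$d(x')\le\max\{d(x),R/4\}$.*
3. *If $d(x)\ge R/2$, then $d(x')\le d(x)-s/8$.*

*Proof.* Write $w(t)=x+\xi(t)u$. In the first half, $\xi$ is nondecreasing and goes from $0$ to some $m\le2R$. In the second half, it is nonincreasing and goes from $m$ to $s$. We use three facts.

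(i) Outside $C$ we have $J+e\ge2\theta$, so the factor multiplying $a$ equals $1$. Hence $m=2R$ if $[x,x+mu]$ misses $C$.

(ii) In $C$ we have $J+e<4\theta$, so the factor multiplying $b$ vanishes. Since $C$ is open, the return motion cannot cross a point of $C$. Hence $s\ge\sigma_0$ whenever $\sigma_0\in[0,m]$ and $x+\sigma_0u\in C$.

(iii) Outside $U$, (3.1) gives $J+e\ge8\theta$, so the factor multiplying $b$ equals $1$. We always have $s\ge m-2R$. If this inequality is strict, then $x+\sigma u\in U$ for some $\sigma\in[s,m]$.

If $[x,x+mu]$ misses $C$, then (i) and (iii) give $s\ge0$. Otherwise (ii) gives $s\ge0$. Since $m-2R\le0$, fact (iii) also shows that
$$s>0\quad\Longrightarrow\quad x+\sigma u\in U\ \text{ for some }\sigma\in[s,2R].\tag{3.3}$$

Suppose that $[x,x+2Ru]$ meets $C$. By (i), so does $[x,x+mu]$, say at $x+\sigma_0u$. By (ii), $0\le\sigma_0\le s$. If $s=0$, then $x'\in C\subset U$. If $s>0$, then (3.3) places $x'$ between two points of the convex set $U$. This proves part 1.

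Parts 2 and 3 are trivial for $s=0$. For $s>0$, (3.3) and the convexity of $d$ give
$$d(x')\le\Big(1-\frac s\sigma\Big)d(x)+\frac s\sigma\cdot\frac R4.$$
Part 2 follows. If $d(x)\ge R/2$, then $\sigma\le2R$ shows that the right-hand side is at most $d(x)-s/8$. $\square$

We now choose the directions. Let
$$M=\Big\lceil\frac{\sqrt k\,LR}{\theta}\Big\rceil,\qquad G=\Big\{\frac nM:n\in\mathbb Z,\ |n|\le2M\Big\}\subset[-2,2].$$
For $i\in\{1,\dots,k\}$ and $\epsilon=\pm1$, list the vectors whose $i$th coordinate is $\epsilon$ and whose other coordinates belong to $G$, in increasing lexicographic order. The *block* $(i,\epsilon)$ consists of consecutive probes in these directions, normalized to unit length. A *sweep* consists of the $2k$ blocks, one after another.

The state moves during a sweep, so density of the directions does not by itself guarantee that a probe meets $C$. The next proof uses their order.

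**Lemma 3.2.** *If a sweep starts at $x$ with $d(x)\le R$ and ends at $x'$, then*
$$d(x')\le\max\Big\{\frac R2,\ d(x)-\frac R{64\sqrt k}\Big\}.$$

*Proof.* Suppose that $d(x')$ exceeds both numbers. By Lemma 3.1(2), $d>R/2$ at the beginning and end of every probe. By Lemma 3.1(3), the net displacements $s$ of the probes satisfy
$$\sum s<\frac R{8\sqrt k}.\tag{3.4}$$

Let $z$ be the point of $Z$ nearest to $x$. Choose a coordinate of $z-x$ of largest modulus $h$, so that $R/(2\sqrt k)<h\le R$. We treat the case in which this is the $k$th coordinate and it is positive. The other cases use the corresponding block in the same way.

At the beginning or end of any probe, put $v=z-w$. By (3.4), $v$ differs from $z-x$ by less than $h/4$. Thus
$$\tfrac34h<v_k<\tfrac54h,\qquad|v_l|<\tfrac54h\quad(l<k),\qquad\|v\|\le\tfrac98R.\tag{3.5}$$

Consider the block $(k,+1)$, whose directions are $(g,1)$ with $g\in G^{k-1}$. Define
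$$A_l=v_l-g_lv_k,\qquad l=1,\dots,k-1.$$
A probe changes $v$ by a multiple of $(g,1)$. Therefore $A_l$ is constant along any run of consecutive probes with the same value of $g_l$.

Split the block into the runs on which $g_1$ is constant. By (3.5), $A_1>0$ on the first run, where $g_1=-2$, and $A_1<0$ on the last run, where $g_1=2$. From one run to the next, $A_1$ decreases by $v_k/M\le5R/(4M)$. Hence $|A_1|\le5R/(4M)$ throughout some run.

Within that run, $g_2$ increases from $-2$ to $2$. The same argument gives a subrun on which also $|A_2|\le5R/(4M)$. Continuing through all $k-1$ coordinates, we find a probe at whose beginning
$$|A_l|\le\frac{5R}{4M}\qquad\text{for all }l<k.$$

Let $w$ be the initial state of this probe. The point $\bar z=w+v_k(g,1)$ lies on its ray, and
$$\|\bar z-z\|=\|(A_1,\dots,A_{k-1},0)\|\le\frac{5\sqrt kR}{4M}\le\frac{5\theta}{4L}.$$
It follows that $J(\bar z)\le5\theta/4$, so $\bar z\in C$. Also,
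$$\|\bar z-w\|\le\frac98R+\frac{5\theta}{4L}<2R.$$
By Lemma 3.1(1), this probe ends in $U$. This contradicts $d>R/2$. $\square$

A *stage* at scale $R$ consists of $\lceil32\sqrt k\rceil$ sweeps. It contains $N=2k\lceil32\sqrt k\rceil(4M+1)^{k-1}$ probes. For any initial state and any measurement error, the length of the path during a stage is at most
$$\ell:=4RN\le C_k\frac{L^{k-1}R^k}{\theta^{k-1}},\tag{3.6}$$
where $C_k$ depends only on $k$. Iterating Lemma 3.2 gives the following.

**Corollary 3.1.** *If $d\le R$ at the beginning of a stage at scale $R$, and $|e|\le\theta$ during the stage, then $d\le R/2$ at its end.*

## 4. PdT stability analysis

### 4.1. The model with time-varying coefficients

**Assumption 4.1.** The function $\alpha$ satisfies
$$I:=\int_0^\infty\Big(\frac r{\alpha(r)}\Big)^{k-1}\frac{dr}{\psi(\alpha(r))}<\infty.\tag{4.1}$$

For $\alpha=\alpha_{p,q}$, the integrand has order $r^{k-1-q(k-1+\beta_1)}$ at zero and order $r^{k-1-p(k-1+\beta_2)}$ at infinity. In this case, (4.1) is equivalent to (1.6).

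For $j\in\mathbb Z$, let $R_j=2^{-j}$, and let $\theta_j,N_j,\ell_j$ be the quantities of Section 3 at scale $R_j$. The sequence $\theta_j$ decreases from $\infty$ to $0$. For $r\in[R_j/8,R_j/4]$ we have $\alpha(r)\le9\theta_j$, so this interval contributes at least
$$\frac{(R_j/8)^k}{9^{k-1+\beta_2}\,\theta_j^{k-1}\psi(\theta_j)}$$
to $I$. Together with (3.6), this gives
$$S:=\sum_{j\in\mathbb Z}\frac{\ell_j}{\psi(\theta_j)}\le C(k,\beta_2)\,L^{k-1}I<\infty.\tag{4.2}$$

Given $\mathcal T_p>0$, set
$$T=\frac{\mathcal T_p}2,\qquad\mathcal G_p=4S,\qquad\tau_j=\frac TS\cdot\frac{\ell_j}{\psi(\theta_j)},\qquad t_j=\sum_{i<j}\tau_i.$$
The intervals $[t_j,t_{j+1})$ partition $(0,T)$. On $[t_j,t_{j+1})$, let $\theta(t)=\theta_j$. Divide this interval into $N_j$ equal parts, one for each probe of the stage at scale $R_j$.

On the part assigned to the direction $u$, let $\phi_1(t)$ be $u$ times the triangular function of height $1$ whose base is the first half of the part. Define $\phi_2(t)$ in the same way using the second half. Extend $\theta,\phi_1,\phi_2$ with period $T$.

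The proposed model is
$$\dot w=\mathcal F(t,\|\Pi(w)\|),\tag{4.3}$$
where
$$\mathcal F(t,y)=\frac{\mathcal G_p}{\mathcal T_p}\,\psi(\theta(t))\Big[\phi_1(t)\,\chi\Big(\frac y{\theta(t)}\Big)-\phi_2(t)\,\chi\Big(\frac y{4\theta(t)}\Big)\Big]$$
for $t\notin T\mathbb Z$, and $\mathcal F(t,y)=0$ for $t\in T\mathbb Z$.

Each triangular function in stage $j$ has integral $\tau_j/(4N_j)$, and
$$\frac{\mathcal G_p}{\mathcal T_p}\psi(\theta_j)\frac{\tau_j}{4N_j}=\frac{\ell_j}{2N_j}=2R_j.$$
Thus (4.3) performs exactly one stage at scale $R_j$ on $[t_j,t_{j+1}]$.

**Proposition 4.1.** *Under Assumption 4.1, $\mathcal F$ is continuous and satisfies $\|\mathcal F(t,y)\|\le(\mathcal G_p/\mathcal T_p)\psi(y)$ for $y\ge0$. For every Lipschitz $\Pi$, every bounded measurable $e$ and every initial condition, the equation*
$$\dot w=\mathcal F(t,J(w)+e(t))\tag{4.4}$$
*has a unique forward solution, defined for all later times.*

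*Proof.* At most one of $\phi_1(t),\phi_2(t)$ is nonzero, and each has norm at most $1$. Hence $\|\mathcal F(t,y)\|\le(\mathcal G_p/\mathcal T_p)\psi(\theta(t))$. Since $\mathcal F(t,y)=0$ for $y\le\theta(t)$, the stated bound follows.

The coefficients $\phi_1,\phi_2$ vanish where $\theta$ jumps, so $\mathcal F$ is continuous for $0<t<T$. As $t\uparrow T$, we have $\psi(\theta(t))\to0$, so $\mathcal F\to0$ uniformly in $y$. As $t\downarrow0$, we have $\theta(t)\to\infty$, so on any bounded set of $y$, the function $\mathcal F$ vanishes for small $t$. This proves continuity.

The last observation also shows that a solution starting at $t=0$ is constant for a short time. On compact subintervals of $(0,T)$, the right-hand side of (4.4) is bounded and globally Lipschitz in $w$, which gives existence and uniqueness there. It is bounded near $T$, so the solution extends continuously to $T$. The argument repeats in each period. $\square$

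### 4.2. PdT convergence

**Lemma 4.1.** *Let Assumption 4.1 hold, and let the problem belong to $\mathcal C(L,\alpha)$. Let $w$ solve (4.4) on $[t',T]$, where $0\le t'<T$ and $|e|\le E$. Then:*

1. *The length of $w$ on $[t',T]$ is at most $S\psi\big(Ld(w(t'))+E\big)$.*
2. *If $t'=0$, then $d(w(T))\le2S\psi(E)$.*

*Proof.* By (4.2), for every $y\ge0$,
$$\sum_{j:\ \theta_j<y}\ell_j\le S\psi(y).\tag{4.5}$$
Take $y=Ld(w(t'))+E$, so that $J(w(t'))+e(t)\le y$. The stages with $\theta_j\ge y$ come first. During them, the constant function solves (4.4), so the state does not move. The remaining stages have total length at most $S\psi(y)$. This proves part 1.

Now let $t'=0$. For all sufficiently negative $j$, we have $w(t_j)=w(0)$ and $d(w(t_j))\le R_j$. By Corollary 3.1, the inequality $d(w(t_j))\le R_j$ passes from $j$ to $j+1$ whenever $\theta_j\ge E$.

If $E=0$, it holds for all $j$, and hence $d(w(T))=0$. If $E>0$, let $m$ be the first index with $\theta_m<E$. Then
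$$d(w(t_m))\le R_m\le\ell_m\le S\psi(E).$$
By (4.5), the remaining path has length at most $S\psi(E)$. This proves part 2. $\square$

**Theorem 4.1.** *Under Assumption 4.1, for every $\mathcal T_p>0$, model (4.3) is PdT stable on $\mathcal C(L,\alpha)$ with time $\mathcal T_p$. Its gain satisfies $\mathcal G_p\le4C(k,\beta_2)L^{k-1}I$.*

*Proof.* Proposition 4.1 and (4.2) show that (4.3) is a model with the stated gain. Every time interval of length $\mathcal T_p=2T$ contains a complete period $[nT,(n+1)T]$. By Lemma 4.1(2) with $E=0$, the state belongs to $Z$ at the end of the first complete period. It then stays constant, by uniqueness and $\mathcal F(t,0)=0$.

Until that time, the trajectory passes through at most one partial period and one complete period. Put $\gamma_0(r)=S\psi(Lr)$. Two applications of Lemma 4.1(1) give Definition 2.2(a) with
$$\gamma(r)=\gamma_0(r)+\gamma_0\big(r+\gamma_0(r)\big).\qquad\square$$

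Knowledge of the constants is needed only to prescribe the settling time.

**Corollary 4.1.** *There is one model $\dot w=\mathcal F_*(t,\|\Pi(w)\|)$, depending only on $k$, with the following property. Suppose that a problem has a Lipschitz residual and a nonempty convex solution set, and satisfies (1.5) for some $c>0$ and $0<p\le1\le q<k/(k-1)$. Then all trajectories starting at $t=0$ are at rest in $Z$ after a time that does not depend on the initial state.*

*Proof.* Choose $1\le q_n\uparrow k/(k-1)$, strictly increasing, and put $\alpha_n(r)=n^{-1}\min\{r^{q_n},r^{1/n}\}$. For each $n\ge1$, Assumption 4.1 holds for $\alpha_n$ if $\beta_1$ is small enough and $\beta_2$ is large enough. On $[n-1,n]$, use one period of (4.3) for the class $\mathcal C(n,\alpha_n)$, with $T=1$.

By Proposition 4.1, the resulting field is continuous and has unique global solutions. The given problem belongs to $\mathcal C(n,\alpha_n)$ for all $n\ge n_0$, for some $n_0$. By Lemma 4.1, each trajectory is at rest in $Z$ from time $n_0$ on. $\square$

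**Remark 4.1** (Forward Euler scheme). At scale $R_j$, replace each half of a probe by $n_j=\lceil2LR_j/\theta_j\rceil$ steps of size $h_j=2R_j/n_j$. Use
$$w^+=w+h_j\chi\big(J(w)/\theta_j\big)u\qquad\text{and}\qquad w^+=w-h_j\chi\big(J(w)/(4\theta_j)\big)u$$
in the first and second halves, respectively. Along one step, $J$ changes by at most $Lh_j\le\theta_j$. Suitably parametrized, the polygon therefore solves (3.2) with $|e|\le\theta_j$, and Corollary 3.1 applies.

If the scheme starts at a scale $R_j\ge d(w_0)$, each stage halves the bound on $d$. For $\alpha(r)=cr$, a stage uses $O_k((L/c)^k)$ evaluations, so the convergence is linear. Finite termination is not claimed.

## 5. Robust PdT analysis

We now add a measurement error $e$ and a disturbance $\mathcal D$:
$$\dot w=\mathcal F\big(t,\|\Pi(w)\|+e(t)\big)+\mathcal D(t).\tag{5.1}$$
Neither is required to vanish at a solution. Bounded state-dependent disturbances are included by evaluating them along the trajectory.

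**Theorem 5.1.** *Let Assumption 4.1 hold, and let the problem belong to $\mathcal C(L,\alpha)$. Let $e$ and $\mathcal D$ be measurable, with $|e|\le\bar e$ and $\|\mathcal D\|\le\bar D$. Put*
$$E=\bar e+LT\bar D,\qquad\delta=2S\psi(E)+T\bar D.$$
*From time $\mathcal T_p$ after its start, every solution of (5.1) satisfies*
$$d(w(t))\le\delta+S\psi(L\delta+E)+T\bar D.\tag{5.2}$$
*This bound is independent of the initial state and tends to zero with $(\bar e,\bar D)$.*

*Proof.* On a complete period $[nT,(n+1)T]$, define
$$\tilde w(t)=w(t)-\int_{nT}^t\mathcal D(s)\,ds.$$
Then $\|w-\tilde w\|\le T\bar D$. The function $\tilde w$ solves (4.4) with the error $e+J(w)-J(\tilde w)$, whose modulus is at most $E$.

Lemma 4.1(2) gives $d(w((n+1)T))\le\delta$. Hence each period after the first complete one begins with $d\le\delta$. On such a period, Lemma 4.1(1), applied to $\tilde w$, gives (5.2). $\square$

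## 6. Sharpness of the PdT conditions

### 6.1. Lower bounds for causal solvers

In this subsection we also allow $\beta_1=0$. Given a causal solver and a problem, let $t^*$ be the first time at which its path meets $Z$, and define
$$\mathcal W(\Pi)=\int_0^{t^*}\frac{\|\dot w^\Pi(t)\|}{\psi(J(w^\Pi(t)))}\,dt.$$
Set $\mathcal W(\Pi)=\infty$ if the path never meets $Z$. If the solver obeys $\|\dot w\|\le(\mathcal G_p/\mathcal T_p)\psi(J(w))$ and reaches $Z$ by time $\mathcal T_p$, then
$$\mathcal W(\Pi)\le\mathcal G_p.\tag{6.1}$$

The next proof uses the resisting oracle principle of Nemirovski and Yudin [16], with nested plateaus and with path length in place of the number of queries.

**Theorem 6.1.** *Let $0<p\le1\le q$, $0<2c\le L$ and $0\le\beta_1<1<\beta_2$. For every causal solver, the following hold, even among the problems in $\mathcal C(L,\alpha_{p,q})$ that have a unique solution.*

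1. *If $q(k-1+\beta_1)\ge k$, then $\mathcal W(\Pi)=\infty$ for some problem.*
2. *If $p(k-1+\beta_2)\le k$, then $\sup_\Pi\mathcal W(\Pi)=\infty$.*
3. *If $p=q=1$ and $L\ge48c$, then $\mathcal W(\Pi)\ge L^{k-1}/\big(4(40c)^k\big)$ for some problem.*

*Proof.* Write $\alpha=\alpha_{p,q}$. Given $r_0>0$, define
$$y_n=\alpha(4r_n),\qquad r_{n+1}=\frac{y_n}L,\qquad\lambda_n=\frac{r_n^k}{2\cdot10^k\,r_{n+1}^{k-1}}.$$
Let $m\in\{1,2,\dots\}\cup\{\infty\}$, and suppose that
$$r_{n+1}\le r_n/12\qquad(0\le n<m).\tag{6.2}$$
We construct a problem in the class, with a unique solution, such that
$$\mathcal W(\Pi)\ge\sum_{n<m}\frac{\lambda_n}{\psi(y_n)}=\frac{L^{k-1}}{2\cdot10^k}\sum_{n<m}\frac{r_n^k}{y_n^{k-1}\psi(y_n)}.\tag{6.3}$$

*Step 1: Choice of the centers.* Take $z_0$ with $\|z_0\|>r_0$. Suppose that $n<m$ and that nested balls $B_i=B(z_i,r_i)$, $i\le n$, have been chosen. Put
$$f_i=y_i+L\operatorname{dist}(\cdot,B_i),\qquad J_n=\min_{i\le n}f_i,\qquad\Pi_n=J_ne_1.$$
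Then $\Pi_n$ is $L$-Lipschitz and $J_n=y_n$ on $B_n$.

Run the solver on $\Pi_n$. Let $V_n$ be the set of points visited at those times up to which the length traveled inside $B_n$ is at most $\lambda_n$. Write $r=r_n$ and $\rho=r_{n+1}$.

Consider finitely many points of $V_n\cap B(z_n,3r/4)$ with mutual distances at least $2\rho$. The open balls of radius $\rho$ around them are disjoint and lie in $B_n$. The path starts outside $B_n$, so it travels a length of at least $\rho$ in each of these balls before reaching its center. There are therefore at most $\lambda_n/\rho$ such points.

Take a maximal set of such points. The balls of radius $2\rho$ around them cover $V_n\cap B(z_n,3r/4)$. The balls of radius $5\rho$ around them cannot cover $B(z_n,r/2)$, by comparison of volumes, because
$$\frac{\lambda_n}\rho(5\rho)^k=\frac12\Big(\frac r2\Big)^k.$$
Choose $z_{n+1}\in B(z_n,r/2)$ outside these larger balls. Since $r/4\ge3\rho$, we obtain
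$$\operatorname{dist}(z_{n+1},V_n)\ge3\rho,\qquad K_{n+1}:=B(z_{n+1},2\rho)\subset B_n.\tag{6.4}$$
Moreover, for $w\notin K_{n+1}$,
$$f_n(w)\le L\rho+L\big(\|w-z_{n+1}\|-2\rho\big)=L\operatorname{dist}(w,B_{n+1}).\tag{6.5}$$

*Step 2: The problem.* If $m=\infty$, let $w^*$ be the common point of the balls $B_n$, and put $J=\inf_nf_n$. If $m<\infty$, let $w^*=z_m$, and put $J=\min\{J_{m-1},L\|\cdot-w^*\|\}$. In both cases, $\Pi=Je_1$ is $L$-Lipschitz and $J(w^*)=0$. By (6.5) and the nesting of the balls,
$$J=J_n\quad\text{outside }K_{n+1}\qquad(n<m).\tag{6.6}$$

To check the error bound, fix $w$ and $n<m$, and let $s=\operatorname{dist}(w,B_n)$. Since $w^*\in B_n$, we have $\|w-w^*\|\le2r_n+s$. If $s\le2r_n$, then $\alpha(\|w-w^*\|)\le y_n$. If $s>2r_n$, then $\alpha(\|w-w^*\|)\le2cs\le Ls$. In either case, $f_n(w)\ge\alpha(\|w-w^*\|)$. The function $L\|\cdot-w^*\|$ obeys the same bound. Hence the problem belongs to $\mathcal C(L,\alpha)$, and $Z=\{w^*\}$.

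*Step 3: The length on each plateau.* Let $w=w^\Pi$. We may assume that $w$ reaches $w^*$. For $n<m$, let $\sigma$ be the first time at which $w$ meets $K_{n+1}$, so that $0<\sigma\le t^*$. By (6.6) and causality, $w=w^{\Pi_n}$ on $[0,\sigma)$.

For $t<\sigma$ close to $\sigma$, we have $\|w(t)-z_{n+1}\|<3r_{n+1}$. By (6.4), $w(t)\notin V_n$. Thus, before time $\sigma$, the path travels a length of more than $\lambda_n$ in $B_n\setminus K_{n+1}$. On this set $J=y_n$, and these sets are disjoint for different $n$. This proves (6.3).

*Step 4: Choice of $r_0$ and $m$.* In case 1, we have $q>1$. For small $r_0$, condition (6.2) holds with $m=\infty$, and $4r_n\le1$ and $y_n=c(4r_n)^q\le1$ for all $n$. Since $\psi(y_n)\le2y_n^{\beta_1}$, each term of (6.3) is at least a fixed positive multiple of $r_n^{k-q(k-1+\beta_1)}\ge1$. The sum diverges.

In case 2, we have $p<1$. Choose $r_*\ge1$ such that $1\le\alpha(4r)\le Lr/12$ for all $r\ge r_*$. For any finite $m$, take $r_0$ so large that $r_0,\dots,r_{m-1}\ge r_*$. Since $\psi(y_n)\le2y_n^{\beta_2}$, each term of (6.3) is at least a fixed positive multiple of $r_n^{k-p(k-1+\beta_2)}\ge1$. As $m$ is arbitrary, the supremum is infinite.

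In case 3, take $m=1$ and $r_0=1/(4c)$. Then $y_0=1$, $r_1=1/L\le r_0/12$ and $\psi(y_0)=2$, and (6.3) is the stated bound. $\square$

### 6.2. The exact criterion

We can now state the main result.

**Theorem 6.2.** *Let $k\ge2$, $0<p\le1\le q$, $0<2c\le L$ and $\mathcal T_p>0$.*

1. *For $0<\beta_1<1<\beta_2$, the following are equivalent.*

   (a) *Some model with finite gain is PdT stable on $\mathcal C(L,\alpha_{p,q})$ with time $\mathcal T_p$.*

   (b) *There are a causal solver and a constant $K$ such that, on every problem in $\mathcal C(L,\alpha_{p,q})$ with a unique solution, the path obeys $\|\dot w\|\le K\psi(\|\Pi(w)\|)$ and reaches the solution by time $\mathcal T_p$.*

   (c) *$q(k-1+\beta_1)<k<p(k-1+\beta_2)$.*

2. *With no speed bound prescribed, a model that is PdT stable on $\mathcal C(L,\alpha_{p,q})$ with time $\mathcal T_p$ exists if and only if $q<k/(k-1)$. If $q\ge k/(k-1)$, then for every causal solver there is a problem in the class whose solution it never reaches.*

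3. *If $p=q=1$, $L\ge48c$ and $0<\beta_1<1<\beta_2$, then the infimum of the gains in (a) lies between two positive multiples of $L^{k-1}/c^k$. The factors depend only on $k,\beta_1,\beta_2$.*

*Proof.* Condition (c) is Assumption 4.1 for $\alpha_{p,q}$, so Theorem 4.1 gives (c)$\Rightarrow$(a). Every model defines a causal solver, so (a)$\Rightarrow$(b). Under (b), $\mathcal W\le K\mathcal T_p$ on all problems of the class with a unique solution. Parts 1 and 2 of Theorem 6.1 then force (c).

For part 2, suppose first that $q<k/(k-1)$. Then (c) holds for small $\beta_1>0$ and large $\beta_2$, and part 1 applies. Suppose next that $q\ge k/(k-1)$. Theorem 6.1(1) with $\beta_1=0$ gives a problem with $\mathcal W=\infty$. Now $\psi\ge1$, and an absolutely continuous path has finite length on a compact interval. Reaching the solution would therefore give $\mathcal W<\infty$.

For part 3, the lower bound follows from (6.1) and Theorem 6.1(3). The upper bound follows from Theorem 4.1, since $I=c^{-k}\int_0^\infty dy/\psi(y)$ when $\alpha(r)=cr$. $\square$

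### 6.3. The roles of time dependence and convexity

The next proposition uses a classical degree obstruction. Related limitations of autonomous price adjustment go back to Saari and Simon [17]. We need the fact that an asymptotically stable isolated equilibrium of an autonomous system in $\mathbb R^k$ has index $(-1)^k$ [18, Theorem 52.1].

**Proposition 6.1.** *No autonomous model $\dot w=F(w,\Pi(w))$ makes the solution globally asymptotically stable for all the residuals $\Pi(w)=LQ(w-w^*)$, with $Q$ orthogonal and $w^*\in\mathbb R^k$. In particular, no autonomous model is PdT stable on any class $\mathcal C(L,\alpha)$.*

*Proof.* Suppose that $F$ has this property. Given $w$ and $v\ne0$, take $Q=\mathrm{Id}$ and $w^*=w-v/L$. The point $w$ cannot be an equilibrium, so $F(w,v)\ne0$.

Now take $w^*=0$. The homotopy $F(sw,LQw)$, $0\le s\le1$, has no zero on the unit sphere. Therefore
$$(-1)^k=\det Q\cdot\deg\big(w\mapsto F(0,Lw)\big),$$
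where the degree is taken on that sphere. This cannot hold for both signs of $\det Q$. Finally, all these problems belong to $\mathcal C(L,\alpha)$. $\square$

**Remark 6.1.** The convexity of $Z$ cannot simply be deleted. If a model is PdT stable for a problem with a Lipschitz residual, then $w(0)\mapsto w(\mathcal T_p)$ is continuous, by forward uniqueness, and it is a retraction of $\mathbb R^k$ onto $Z$. Hence $Z$ is contractible. For example, no model is PdT stable for $\Pi(w)=L\operatorname{dist}(w,\{z_1,z_2\})e_1$ with $z_1\ne z_2$, although this residual has a linear error bound.

## 7. Applications to complementarity and signal recovery

**Example 7.1.** Let $\Phi\equiv\mathbb R^k_+$, $\eta=1$ and $\Gamma(w)=Aw+b$, where all principal minors of $A$ are positive. Such a map need not be monotone. Problem (1.1) is then a linear complementarity problem, with the componentwise residual $\Pi(w)=\min\{w,Aw+b\}$. It has a unique solution and a global linear error bound [19]. Theorem 4.1 therefore applies for all $0<\beta_1<1<\beta_2$.

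**Example 7.2.** Let $\Sigma_s$ be the set of $s$-sparse vectors, where $2s\le k$, and let $b=\mathbf Bw^*$ with $w^*\in\Sigma_s$. Suppose that every $2s$ columns of $\mathbf B$ are linearly independent, as holds for a generic matrix with $2s$ rows. Then there is $\sigma>0$ such that $\|\mathbf Bv\|\ge\sigma\|v\|$ on $\Sigma_{2s}$. Put
$$J(w)=\|\mathbf Bw-b\|+\operatorname{dist}(w,\Sigma_s),\qquad\Pi=Je_1.$$
This residual is $(1+\|\mathbf B\|)$-Lipschitz. If $\bar w\in\Sigma_s$ is nearest to $w$, then
$$\|w-w^*\|\le\|w-\bar w\|+\frac{\|\mathbf B\bar w-b\|}\sigma\le\frac{1+\sigma+\|\mathbf B\|}\sigma\,J(w).$$
Model (4.3) thus recovers $w^*$ exactly within time $\mathcal T_p$, without a convex relaxation. Noise of norm at most $\bar e$ in $b$ changes $J$ by at most $\bar e$, so Theorem 5.1 applies. The gain is exponential in $k$, and no computational advantage is claimed.

## 8. Conclusions

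For IQVI problems with a Lipschitz residual, a nonempty convex solution set and the error bound (1.5), condition (1.6) decides exactly when one model with speed $O(\|\Pi\|^{\beta_1}+\|\Pi\|^{\beta_2})$ can settle the whole class in predefined time. Monotonicity is not needed. Time-varying coefficients do more here than change the speed: without them, no continuous memoryless model succeeds, and with them, such a model attains every pair of exponents available to a deterministic causal solver.

Three questions remain open.

- For error bounds that are not of power type, (4.1) is proved here only to be sufficient.
- There is a gap between convex solution sets, which are covered, and contractible ones, which Remark 6.1 does not exclude.
- The hard problems in Theorem 6.1 have solutions of degree zero, so classes with a prescribed nonzero degree may have a larger critical exponent.
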